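# The Price of Independent Stepsizes in Distributed Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large quadratic programs are often solved by networks in which each agent owns a block of variables and chooses its own stepsize. A central designer could tune these stepsizes to minimize the condition number. We determine how much is lost when the agents instead choose them after $R$ rounds of communication with their neighbors, using messages of unrestricted size. Suppose the designer can attain condition number $\kappa$, and the network is known and has doubling-type dimension at most $d$, where $d\ge 9$. We prove that the best worst-case condition number available to the agents is
$$\kappa+\kappa(\kappa-1)\,\Theta\!\left(\min\left\{1,\frac{d^2}{(R+1)^2}\right\}\right),$$
with absolute constants. A deterministic rule that does not know $\kappa$ attains the upper bound, and the lower bound holds for all randomized rules. As $d/(R+1)\to\infty$, the optimal value tends to exactly $\kappa^2$, which is attainable without communication. We also show that on some large networks every distributed algorithm needs $\Omega(\kappa)$ rounds in the worst case to halve the optimality gap. With the designer's stepsizes, $O(\sqrt\kappa)$ rounds suffice.

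## I. Introduction

Quadratic programs (QPs) in robotics, sensing, and power systems are often too large for one processor. A standard remedy assigns a block of variables to each agent in a network and lets the agents take gradient steps. The speed of the resulting method depends on the stepsizes, and the best stepsize for one agent can depend on data held by distant agents.

Ubl and Hale [1] proposed that agents choose their stepsizes and regularizations independently, so that no agreement problem has to be solved first. Their agents draw stepsizes from an interval computed from global bounds on the norm and condition number of the problem. Their later paper [2] uses only each agent's own data, under block diagonal dominance. Local stepsize rules have also been developed for consensus optimization [3], [4]. These works give conditions for convergence. They leave open how well independently chosen stepsizes can perform against the best coordinated ones.

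The coordinated problem is optimal diagonal preconditioning [5], [6]. Recent centralized methods use semidefinite programming [7], cutting planes [8], and geodesic convexity [9]. The closest result to ours is due to Jambulapati et al. [7]. They show that if the optimal condition number is $\kappa$, then Jacobi scaling, which needs no communication, attains $\kappa^2$. They also show that this quadratic loss can occur for Jacobi scaling. To our knowledge, no previous result treats arbitrary local rules or quantifies how communication reduces the loss.

In this paper we determine the whole tradeoff between $\kappa^2$ and $\kappa$, up to an absolute constant in the excess over $\kappa$. On worst-case networks of dimension $d$, the first $o(d)$ rounds give asymptotically no improvement over Jacobi scaling. The excess then decays as $d^2/R^2$. For large $\kappa$, coming within a factor of two of the designer takes $\Theta(d\sqrt\kappa)$ rounds. We further show that no other algorithm avoids the quadratic loss with a number of rounds independent of the network. Throughout, we count rounds and do not restrict message size or local computation.

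Our proofs draw on several earlier ideas. The communication model is Linial's [10]. Kuhn, Moscibroda, and Wattenhofer [11] studied locality for packing and covering linear programs, using averages of local solutions and graphs of large girth. The constraint here is a matrix inequality that involves all agents at once. We localize it with the IMS formula [12], whose relatives appear in operator norm localization [13], and with exponential weights like those in low-diameter decompositions [14]. Hiding a planted vector from algorithms on trees is familiar from [15], [16], and our last lower bound uses a chain in the style of Nesterov's worst-case function [17].

Section II formulates the two problems we study. Section III gives the stepsize rule and Section IV analyzes it. Section V proves the matching lower bound, and Section VI treats the cost of solving the QP. Section VII discusses consequences, and Section VIII concludes.

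## II. Background and Problem Statement

Agents $i\in[N]$ are the vertices of a graph $G$, with hop distance $\operatorname{dist}$. Agent $i$ owns $x_i\in X_i\subset\mathbb R^{n_i}$, where $X_i$ is nonempty, closed, and convex. The agents minimize
$$f(x)=\tfrac12x^TQx+r^Tx$$
over $X_1\times\cdots\times X_N$, and $\hat x$ denotes the minimizer. We write $Q^{[i]}$ and $r^{[i]}$ for the rows belonging to agent $i$, and $M_{ij}$ for the blocks of a matrix $M$. We call $M$ *$G$-sparse* if $M_{ij}=0$ whenever $\operatorname{dist}(i,j)>1$. Unmarked norms are Euclidean or spectral.

**Assumption 1.** The matrix $Q$ is symmetric, positive definite, and $G$-sparse. Agent $i$ initially knows $G$, the block sizes, $X_i$, $Q^{[i]}$, and $r^{[i]}$. △

**Assumption 2.** In one round, each agent may send an arbitrary message to each neighbor. The agents may share a random seed. △

After $R$ rounds, an agent's output therefore depends on the problem data only through the agents within distance $R$.

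A round-based algorithm can be run under unbounded delays by numbering its messages and waiting for them [18], so our upper bounds apply to asynchronous networks in that form. We make no claim about the iteration that updates without waiting. That iteration can diverge for positive definite $Q$ even when its synchronous version is a Euclidean contraction [19], and [2] assumes block diagonal dominance to exclude this.

A *weight matrix* has the form $W=\operatorname{diag}(w_1I_{n_1},\dots,w_NI_{n_N})$ with all $w_i>0$. It defines stepsizes $\gamma_i=1/w_i$ and the matrix $\Gamma=W^{-1}$. Let $\operatorname{cond}(\Gamma Q)$ be the ratio of the largest and smallest eigenvalues of $\Gamma Q$. The best value a central designer can obtain is
$$\kappa^*(Q):=\min_\Gamma\operatorname{cond}(\Gamma Q)=\min\{\kappa: Q\preceq W\preceq\kappa Q\text{ for some weight matrix }W\}.$$
The minimum exists by compactness.

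**Definition 1.** A graph has *dimension at most $d$* if, for every integer $\rho\ge2$, no ball of radius $\rho$ contains more than $2^d$ vertices at pairwise distances greater than $\rho/2$. ▲

This is the packing form of doubling dimension, with the smallest scale omitted. A $D$-dimensional grid has dimension $O(D)$, and every network has dimension at most $\log_2N$.

For $\kappa>1$, define
$$K(d,R,\kappa):=\sup_G\ \inf_{\text{rules}}\ \sup_{Q:\ \kappa^*(Q)\le\kappa}\mathbb E\operatorname{cond}(\Gamma Q).$$
The first supremum is over networks of dimension at most $d$ and over block sizes. The infimum is over $R$-round rules for choosing $\Gamma$, which may depend on $G$ and $\kappa$.

*Problem 1:* Determine $K(d,R,\kappa)$, and design a rule that attains it. △

*Problem 2:* Suppose the agents are told only that $\kappa^*(Q)\le\kappa$. Determine whether some algorithm can halve the optimality gap in $O(\sqrt\kappa)$ rounds on every network, as is possible with the designer's stepsizes. △

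## III. Block-Based Multi-Agent Stepsize Law

Our rule solves the designer's problem on overlapping neighborhoods. Two neighborhoods may assign very different weights to the same agent, so each agent averages the weights assigned to it. The averaging coefficients must vary slowly across the network.

Let $G$ have dimension at most $d$, and set
$$\rho=\lfloor R/2\rfloor+1,\qquad \chi=2^d,\qquad \beta=\frac{\ln(4\chi)}{\rho},\qquad \epsilon=40\beta^2\le\frac{80(d+2)^2}{(R+1)^2}.\tag{1}$$
Fix a maximal set of agents at pairwise distances greater than $\rho/2$, and call them *centers*. Every agent is within $\rho/2$ of a center. If $\rho\ge2$, then every agent is within $\rho$ of at most $\chi$ centers. For each center $b$, define
$$p_b(i)=e^{\beta\max\{0,\ \rho-\operatorname{dist}(i,b)\}},\qquad Z_i=\Big(\sum_b(p_b(i)-1)^2\Big)^{1/2},\qquad \varphi_b(i)=\frac{p_b(i)-1}{Z_i}.$$
The nearest center gives $Z_i\ge2\sqrt\chi-1\ge\sqrt\chi$. We have $\sum_b\varphi_b(i)^2=1$, and $\varphi_b$ is supported on $S_b=\{i:\operatorname{dist}(i,b)<\rho\}$. Let $Q_b$ be the principal submatrix of $Q$ on $S_b$.

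*Algorithm 1:* If $\epsilon\ge1/2$, agent $i$ sets $\gamma_i=1/\|Q_{ii}\|$. Otherwise it proceeds as follows.

1. Collect $Q^{[j]}$ from all agents $j$ within distance $R$.
2. For each center $b$ with $i\in S_b$, compute a weight matrix $W^b$ on $S_b$ such that $Q_b\preceq W^b\preceq\kappa^*(Q_b)Q_b$. All agents break ties in the same way.
3. Set $\gamma_i=\big(\sum_{b:\,i\in S_b}\varphi_b(i)^2w_i^b\big)^{-1}$. ⋄

Step 2 is possible because any two agents of $S_b$ are within distance $2\rho-2\le R$. The algorithm uses no bound on $\|Q\|$ or $\kappa^*(Q)$.

## IV. Conditioning of Locally Chosen Stepsizes

We first show that cutting a $G$-sparse matrix into the pieces defined by $\varphi_b$ changes it little. We then apply this fact in two different scalings.

### A. Localization Error

For a real function $m(i,j)$, let $m\circ M$ be the matrix with blocks $m(i,j)M_{ij}$. Define
$$\|m\|_G=\sup\{\|m\circ M\|: M\text{ is }G\text{-sparse},\ \|M\|\le1\}.$$
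This seminorm is submultiplicative under pointwise products. An entrywise bound on $m$ would control it only up to a factor that depends on the degrees of $G$. The next lemma avoids that factor.

**Lemma 1.** If $|h(i)-h(j)|\le\lambda$ on every edge, then $m(i,j)=h(i)-h(j)$ satisfies $\|m\|_G\le\lambda$.

*Proof:* Let $H=\operatorname{diag}(h(i)I_{n_i})$, let $M$ be $G$-sparse, and let $u,v$ be unit vectors. The function $F(t)=u^Te^{\mathrm itH}Me^{-\mathrm itH}v$ is a finite exponential sum with frequencies in $[-\lambda,\lambda]$. It satisfies $|F(t)|\le\|M\|$ for real $t$. For such sums, Bernstein's inequality [20, Ch. 11] states that $\sup|F'|\le\lambda\sup|F|$. Since $F'(0)=\mathrm i\,u^T(m\circ M)v$, the claim follows. ■

Let $\Phi_b=\operatorname{diag}(\varphi_b(i)I_{n_i})$ and $\mathcal E(M)=\sum_b\Phi_bM\Phi_b$. Note that $\mathcal E(I)=I$.

**Lemma 2.** If $\epsilon<1/2$, then $\|\mathcal E(M)-M\|\le\epsilon\|M\|$ for every $G$-sparse $M$.

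*Proof:* The hypothesis gives $\beta<1/3$ and $\rho\ge2$. By the triangle inequality,
$$\Big(\sum_{b:\ \operatorname{dist}(i,b)\le\rho}p_b(i)^2\Big)^{1/2}\le Z_i+\sqrt\chi\le2Z_i.\tag{2}$$
For adjacent $i,j$ we have $|p_b(j)-p_b(i)|\le(e^\beta-1)p_b(i)$, and this difference vanishes unless $\operatorname{dist}(i,b)\le\rho$. Hence
$$Z_j\le Z_i+2(e^\beta-1)Z_i\le e^{2\beta}Z_i.$$

Write $\varphi_b=\psi_bu_b$, where $\psi_b(i)=p_b(i)/Z_i$ and $u_b(i)=1-1/p_b(i)\in[0,1]$. Along an edge, $\ln\psi_b$ changes by at most $3\beta$ and $u_b$ changes by at most $\beta$. Set $\theta_b(i,j)=\frac12\ln(\psi_b(i)/\psi_b(j))$ and
$$m_b(i,j)=(u_b(i)-u_b(j))\cosh\theta_b(i,j)+(u_b(i)+u_b(j))\sinh\theta_b(i,j).$$
Then
$$\varphi_b(i)-\varphi_b(j)=\sqrt{\psi_b(i)\psi_b(j)}\;m_b(i,j).$$
Lemma 1, applied together with the power series of $\cosh$ and $\sinh$, gives
$$\|m_b\|_G\le\beta\cosh(3\beta/2)+2\sinh(3\beta/2)\le4.3\beta.$$

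The $(i,j)$ block of $M-\mathcal E(M)$ is $\frac12\sum_b(\varphi_b(i)-\varphi_b(j))^2M_{ij}$. The term for $b$ vanishes unless both $i$ and $j$ are within distance $\rho$ of $b$. Let $\Psi_b$ be the block diagonal matrix with blocks $\psi_b(i)I_{n_i}$ on that ball and zero elsewhere. Then
$$M-\mathcal E(M)=\tfrac12\sum_b\Psi_b\,(m_b^2\circ M)\,\Psi_b.$$
By (2), $\sum_b\Psi_b^2\preceq4I$. The Cauchy–Schwarz inequality therefore bounds the norm of the right side by $\frac12\cdot4\cdot(4.3\beta)^2\|M\|\le\epsilon\|M\|$. ■

### B. Averaging Local Designs

**Theorem 1.** Let Assumptions 1 and 2 hold, let $G$ have dimension at most $d$, and write $\kappa=\kappa^*(Q)$. Algorithm 1 gives
$$\operatorname{cond}(\Gamma Q)\le\kappa+\kappa(\kappa-1)\min\{1,2\epsilon\}.$$
If $\epsilon<1/2$, the eigenvalues of $\Gamma Q$ lie in $[1/\kappa_1,\,3/2]$, where $\kappa_1=\kappa\big(1+\epsilon(\kappa-1)/2\big)$.

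*Proof:* Let $W=\Gamma^{-1}$, and fix a weight matrix with $Q\preceq W^*\preceq\kappa Q$.

Suppose first that $\epsilon\ge1/2$. Comparing diagonal blocks gives $W\preceq W^*\preceq\kappa W$. Thus $W/\kappa\preceq Q\preceq\kappa W$ and $\operatorname{cond}(\Gamma Q)\le\kappa^2$. This is the Jacobi bound of [7].

Now let $\epsilon<1/2$. Restricting $W^*$ to $S_b$ shows that $\kappa^*(Q_b)\le\kappa$. Multiplying the inequalities of Step 2 on both sides by $\Phi_b$ and summing gives
$$\mathcal E(Q)\preceq W\preceq\kappa\,\mathcal E(Q).\tag{3}$$

Let $D$ be any weight matrix with $\mu D\preceq Q\preceq\lambda D$. The matrix $D^{-1/2}QD^{-1/2}-\frac{\lambda+\mu}2I$ is $G$-sparse and has norm at most $(\lambda-\mu)/2$. Since $D$ commutes with each $\Phi_b$, Lemma 2 gives
$$\pm\big(\mathcal E(Q)-Q\big)\preceq\tfrac\epsilon2(\lambda-\mu)D.\tag{4}$$

First apply (4) with $D=W^*$, $\mu=1/\kappa$, and $\lambda=1$. Using $W^*\preceq\kappa Q$, we find
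$$\mathcal E(Q)\preceq\big(1+\epsilon(\kappa-1)/2\big)Q.$$
By (3), $W\preceq\kappa_1Q$.

Next apply (4) with $D=W$, $\mu=1/\kappa_1$, and $\lambda=\lambda_{\max}(\Gamma Q)$. Together with (3), this gives $\lambda\le1+\frac\epsilon2(\lambda-\mu)$. Therefore
$$\lambda-\mu\le\frac{1-\mu}{1-\epsilon/2}\le(1+\epsilon)(1-\mu).$$
In particular $\lambda\le3/2$. Dividing by $\mu$ yields
$$\operatorname{cond}(\Gamma Q)-1\le(1+\epsilon)(\kappa_1-1)=(\kappa-1)(1+\epsilon)(1+\epsilon\kappa/2)\le(\kappa-1)(1+2\epsilon\kappa).\qquad■$$

## V. Limits of Independent Stepsize Selection

We now show that no rule does substantially better. The hard problems consist of many copies of one subsystem. Exactly one copy contains a slow mode and needs large stepsizes, while a shared fast mode limits the average stepsize over the copies. The agents cannot tell which copy is the slow one.

### A. Hiding a Slow Mode

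For a graph $H$ with vertex set $V$, let $H^{(k)}$ be the network with $2k$ agents at each vertex. Two agents are adjacent when their vertices are equal or adjacent. Agents more than one hop apart lie at distinct vertices, so any dimension bound for $H$ also holds for $H^{(k)}$. A *sign matrix* is a diagonal matrix with entries $\pm1$.

**Lemma 3.** Let $0<\delta<1$, and let $L^0,L^1\in\mathbb R^{V\times V}$ be symmetric $H$-sparse matrices with the following properties.

1. $0\preceq L^0\preceq I$, $\ L^0\mathbf 1=0$, and $\delta I\preceq L^1\preceq I$.
2. For each $v\in V$ there is a sign matrix $\Sigma_v$ such that $L^1$ and $\Sigma_vL^0\Sigma_v$ agree in all rows within distance $R$ of $v$.

Then for every $\kappa>1$ and every $R$-round rule on $H^{(k)}$ with scalar blocks, some $Q$ with $\kappa^*(Q)\le\kappa$ satisfies
$$\mathbb E\operatorname{cond}(\Gamma Q)\ge\kappa+\kappa(\kappa-1)(\delta-\zeta),\qquad\zeta:=\frac{\delta\kappa}{(1-\delta)k}.$$

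*Proof:* Index the agents by $(v,c,\pm)$ with $c\in[k]$, and use the orthonormal coordinates
$$y_{v,c}=\frac{x_{v,c,+}+x_{v,c,-}}{\sqrt2},\qquad z_{v,c}=\frac{x_{v,c,+}-x_{v,c,-}}{\sqrt2}.$$
Choose $c^*\in[k]$ and sign matrices $\Xi_1,\dots,\Xi_k$ independently and uniformly. Let $L_c=L^0$ if $c=c^*$, and $L_c=L^1$ otherwise. Set
$$t=1+\delta(\kappa-1),\qquad a=t/\kappa<1,\qquad a'=\frac{t-a}{1+\zeta},$$
$$M_c=\tfrac1\kappa I+\big(1-\tfrac1\kappa\big)\Xi_cL_c\Xi_c,\qquad S=aI_k+\tfrac{a'}k\mathbf 1\mathbf 1^T.$$
Define the $H^{(k)}$-sparse matrix $Q$ by
$$x^TQx=\sum_cy_{\cdot,c}^TM_c\,y_{\cdot,c}+\sum_vz_{v,\cdot}^TS\,z_{v,\cdot}.$$

*The designer's stepsizes.* Give weight $w_c=1$ to the agents of copy $c^*$, and weight $w_c=t$ to all others. By property 1, $(w_c/\kappa)I\preceq M_c\preceq w_cI$ for every $c$. Also $S\succeq aI\succeq\operatorname{diag}(w_c)/\kappa$. A direct calculation gives
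$$\frac1k\sum_c\frac1{w_c-a}=\frac1{t-a}\Big(1+\frac{t-1}{k(1-a)}\Big)=\frac1{a'},$$
so $S\preceq\operatorname{diag}(w_c)$ by the Cauchy–Schwarz inequality. Hence $W/\kappa\preceq Q\preceq W$, and $\kappa^*(Q)\le\kappa$ for every outcome.

*The agents' stepsizes.* Let $\bar\gamma_v$ be the average of the $2k$ stepsizes at $v$. Consider the unit vector $e$ with $z_{v,\cdot}=\mathbf 1/\sqrt k$ and all other $y,z$ coordinates zero. It is an eigenvector of $Q$ with eigenvalue $a+a'$. Thus $Q\succeq(a+a')ee^T$, and
$$\lambda_{\max}(\Gamma Q)\ge(a+a')\,e^T\Gamma e=(a+a')\bar\gamma_v\qquad\text{for every }v.$$
Next consider the unit vector $u$ with $y_{\cdot,c^*}=\Xi_{c^*}\mathbf 1/\sqrt{|V|}$ and all other coordinates zero. It satisfies $u^TQu=1/\kappa$, so $\lambda_{\min}(\Gamma Q)\le(\kappa\,u^T\Gamma^{-1}u)^{-1}$. Combining these bounds,
$$\operatorname{cond}(\Gamma Q)\ge\kappa(a+a')\,\frac1{2|V|}\sum_{v,\pm}\frac{\bar\gamma_v}{\gamma_{v,c^*,\pm}}.\tag{5}$$

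Fix $v$. Since $\Xi_c\Sigma_v$ is again a uniform sign matrix, property 2 shows that the joint distribution of the rows of $M_1,\dots,M_k$ within distance $R$ of $v$ does not depend on $c^*$. The vector of all stepsizes at $v$ is therefore independent of $c^*$. Conditional on this vector, the expectation of $\frac12\sum_\pm\bar\gamma_v/\gamma_{v,c^*,\pm}$ is the ratio of its arithmetic mean to its harmonic mean, which is at least $1$.

By (5), the expected condition number over the random $Q$ is at least
$$\kappa(a+a')\ge\kappa t-\zeta\kappa(t-a)\ge\kappa+\kappa(\kappa-1)(\delta-\zeta),$$
where we used $\kappa(t-a)=t(\kappa-1)\le\kappa(\kappa-1)$. Some outcome $Q$ attains at least this average. ■

### B. Networks of Large Girth

We use two published facts.

- For every $g\ge3$, there is a $3$-regular graph $F$ with girth at least $g$ and at most $2^{g+1}$ vertices [21].
- The edges of every $3$-regular graph have a signing $\sigma$ for which the signed adjacency matrix has largest eigenvalue at most $2\sqrt2$ [22].

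The Laplacian of a signed graph is defined by $x^T\Lambda x=\sum_{uv}(x_u-\sigma_{uv}x_v)^2$. When all degrees are at most $3$, it satisfies $0\preceq\Lambda\preceq6I$. For the signing of $F$ above, $\Lambda\succeq(3-2\sqrt2)I\succeq I/6$.

We also use the following observation. In a graph of girth at least $2q+3$, the edges with an endpoint within distance $q$ of a vertex $v$ form a tree. Any signing of a tree has the form $\sigma_{uu'}=\xi_u\xi_{u'}$ with $\xi_u=\pm1$. Hence, in all rows within distance $q$ of $v$, the signed Laplacian agrees with the unsigned Laplacian conjugated by a sign matrix.

**Theorem 2.** There is an absolute constant $c_0>0$ such that, for all integers $d\ge9$ and $R\ge0$ and all $\kappa>1$,
$$c_0\min\Big\{1,\frac{d^2}{(R+1)^2}\Big\}\ \le\ \frac{K(d,R,\kappa)-\kappa}{\kappa(\kappa-1)}\ \le\ \min\Big\{1,\frac{240\,d^2}{(R+1)^2}\Big\}.$$
The middle quantity is also at least $1-(35/36)^s$, where $s=\lfloor(d-2)/(2R+2)\rfloor$.

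*Proof:* The upper bound follows from Theorem 1 and (1), because $(d+2)^2\le\frac32d^2$. For the lower bounds, let $k\to\infty$ in Lemma 3. It then suffices to find $H$ of dimension at most $d$, together with matrices $L^0,L^1$ having the required $\delta$.

*First bound.* Take $F$ with $g=d-6$, and let $\ell=\lceil(2R+3)/g\rceil$. Form $H$ by replacing each edge of $F$ with a path of $\ell$ edges. Put the sign of the original edge on one edge of its path, and $+1$ on the others. Let $L^0$ and $L^1$ be the unsigned and signed Laplacians of $H$, each divided by $6$. The girth of $H$ is at least $2R+3$, so property 2 holds.

For a vector $x$, let $E_e$ be the signed Laplacian energy on path $e$, and let $E=\sum_eE_e$. If $e$ has endpoints $u,v$, then $(x_u-\sigma_{uv}x_v)^2\le\ell E_e$. The spectral bound on $F$ then gives $\sum_{u\in F}x_u^2\le6\ell E$. Each interior vertex $v'$ of $e$ satisfies $x_{v'}^2\le2x_u^2+2\ell E_e$. Since each $u$ lies on three paths,
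$$\|x\|^2\le6\ell E+(\ell-1)(36\ell E+2\ell E)\le38\ell^2E.$$
Thus property 1 holds with $\delta=1/(228\ell^2)$. Because $g\ge d/3$, we have $\ell\le10\max\{1,(R+1)/d\}$, which gives $c_0=1/22800$.

It remains to check the dimension. A ball of radius $\rho$ meets each path in at most three segments, each of length at most $2\rho$. Each segment contains at most four vertices at pairwise distances greater than $\rho/2$. There are at most $3\cdot2^g$ paths, and $36\cdot2^g\le2^d$.

*Second bound.* Assume $s\ge1$, and take $F$ with $g=d-1$. Let $H$ join the vertices of $F$ that are at distance at most $s$. It has at most $2^d$ vertices, so its dimension is at most $d$. With $\Lambda^0,\Lambda^1$ the unsigned and signed Laplacians of $F$, set
$$L^j=I-(I-\Lambda^j/6)^s,\qquad j=0,1.$$
These matrices are $H$-sparse, and property 1 holds with $\delta=1-(35/36)^s$. Their rows within $H$-distance $R$ of $v$ depend only on the rows of $\Lambda^j$ within $F$-distance $s(R+1)-1$ of $v$. Since $g\ge2s(R+1)+1$, property 2 holds. ■

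This solves Problem 1 up to an absolute constant in the excess $K-\kappa$.

## VI. Rounds Needed to Solve the Quadratic Program

Suppose the eigenvalues of $\Gamma Q$ lie in a known interval $[\mu,\lambda]$. Nesterov's accelerated projected gradient method [17], run in the norm defined by $\Gamma^{-1}$, halves the optimality gap in $O(\sqrt{\lambda/\mu})$ iterations. Each iteration takes one round, and its projection consists of Euclidean projections onto the sets $X_i$.

**Theorem 3.** Let Assumptions 1 and 2 hold on a network of dimension at most $d$, with $d\ge1$. Suppose the agents know a bound $\kappa\ge\kappa^*(Q)$. For $0<\eta\le1/2$, they can deterministically reduce the optimality gap of a feasible point by the factor $\eta$ in
$$O\big(\min\{\kappa\ln(1/\eta),\ \sqrt\kappa\,(d+\ln(1/\eta))\}\big)$$
rounds.

*Proof:* The choice $\gamma_i=1/\|Q_{ii}\|$ places the eigenvalues in $[1/\kappa,\kappa]$, which gives the first bound. For the second, run Algorithm 1 with $R=\lceil13(d+2)\sqrt\kappa\rceil$. Then $\epsilon<1/(2\kappa)$, and Theorem 1 places the eigenvalues in $[1/(2\kappa),3/2]$. ■

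One might hope to remove the dependence on $d$ by solving the QP without choosing stepsizes at all. The next theorem rules this out.

**Theorem 4.** Let $R+1\le\kappa/2000$. For every sufficiently large $N$, there is a network of $N$ agents with scalar blocks on which the following holds. For every randomized $R$-round algorithm, there is an unconstrained QP satisfying Assumption 1 and $\kappa^*(Q)\le\kappa$ for which the output $\tilde x$ obeys
$$\mathbb P\Big[f(\tilde x)-f(\hat x)\le\tfrac12\big(f(0)-f(\hat x)\big)\Big]\le\tfrac1{10}.$$

*Proof:* See the appendix. ■

The answer to Problem 2 is therefore negative. The best network-independent bound for halving the gap is $\Theta(\kappa)$ rounds, and Jacobi scaling with Nesterov's method attains it.

## VII. Discussion of Results

Theorem 2 gives the cost of matching the designer to a prescribed accuracy.

**Corollary 1.** Let $d\ge9$ be an integer and let $0<\eta<c_0(\kappa-1)$. The least $R$ with $K(d,R,\kappa)\le(1+\eta)\kappa$ satisfies $R+1=\Theta\big(d\sqrt{(\kappa-1)/\eta}\big)$.

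The bounds can also be stated in terms of the number of agents. Define $K_N(R,\kappa)$ like $K$, but over networks with at most $N$ agents.

**Corollary 2.** If $N$ exceeds an absolute constant and $\kappa(R+1)\le\sqrt N$, then
$$K_N(R,\kappa)=\kappa+\kappa(\kappa-1)\,\Theta\Big(\min\Big\{1,\frac{\log^2N}{(R+1)^2}\Big\}\Big).$$
For fixed $\kappa$ and $R=o(\log N)$, we have $K_N(R,\kappa)\to\kappa^2$.

*Proof:* The upper bounds are Theorem 1 with $d=\log_2N$. For the first lower bound, use the first construction of Theorem 2 with $g=\lfloor\frac14\log_2N\rfloor$ and $k=\lceil4\kappa\rceil$. Then $\zeta\le\delta/2$, and the network has at most $90\kappa(R+1)N^{1/4}\le N$ agents.

For the limit, fix $s$ and $k$, and use the second construction with $g=2s(R+1)+1$. It has $N^{o(1)}$ agents. After taking $N\to\infty$, let $k\to\infty$ and then $s\to\infty$. ■

Independent regularizations fit directly into this framework. The guarantee in [1] that regularizing improves the condition number restricts the ratio of the largest and smallest parameters. No restriction is needed once stepsizes are chosen after regularizing.

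**Corollary 3.** Let $A=\operatorname{diag}(\alpha_iI_{n_i})$ with arbitrary $\alpha_i\ge0$. Then $\kappa^*(Q+A)\le\kappa^*(Q)$. Hence Algorithm 1, applied to $Q+A$, satisfies the bound that Theorem 1 gives for $Q$.

*Proof:* If $Q\preceq W\preceq\kappa Q$, then $Q+A\preceq W+A\preceq\kappa(Q+A)$. ■

When $\epsilon<1/2$, the proof of Theorem 1 also covers two larger settings. First, it needs only that the weight matrices are block diagonal. It therefore applies when both the designer and the agents use positive definite matrices as stepsizes. Second, let $f$ be twice differentiable with positive definite $G$-sparse Hessians, and suppose the agents can exchange their functions $\nabla_if$. Define $\kappa^*$ and each $W^b$ by requiring the matrix inequalities at every point, and assume $\kappa^*<\infty$. The proof then applies to each Hessian and gives the same spectral interval for all of them.

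## VIII. Conclusion

We determined the worst-case cost of choosing stepsizes from local information as a function of the number of rounds and the dimension of the network. We also showed that, on large networks, no distributed solver avoids the quadratic loss of Jacobi scaling in a network-independent number of rounds. Two questions remain open here. One is whether the full tradeoff can be attained with short messages. The other is the exact dependence on $d$ of the number of rounds needed to solve the QP.

## Appendix

*Proof of Theorem 4:* Let $m$ be the largest multiple of $4$ with $104m^2\le\kappa$. Then $m\ge4$ and $\kappa<416m^2$, so $R+1\le m^2/4$. We first construct an operator on a finite set of agent types. We then hide these types in a random network.

A *type* is a triple $\tau=(s,l,\xi)$ with independent entries. The *stage* $s$ is uniform on $[m]$, and the *sign* $\xi$ is uniform on $\{\pm1\}$. The *label* $l$ equals $m+1$ with probability $1/2$ and is otherwise uniform on $[m]$. Let $\nu$ be this distribution, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\nu)$.

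Write a function that is odd in $\xi$ as $u(s,l,\xi)=\xi\,u_{s,l}$. With the conventions $u_{s,0}=0$ and $u_{m+1,l}=0$, define
$$\bar u_s=\frac1m\sum_{l\le m}u_{s,l},\qquad t_s=\bar u_s+u_{s,m+1},$$
$$E_s=m\sum_{l\le m}(u_{s,l}-u_{s,l-1})^2,\qquad y_s=u_{s,m+1}-u_{s,m}-t_{s+1}.$$
Let $B$ be the self-adjoint operator that is the identity on even functions and is given on odd functions by
$$\langle u,Bu\rangle=\frac{\mathcal B(u)}{2m},\qquad\mathcal B(u)=\sum_{s\le m}(E_s+y_s^2).$$
Let $w$ denote multiplication by $m^2$ on labels $l\le m$ and by $1$ on label $m+1$. Let $g_s$ equal $\xi$ on stage $s$ and zero elsewhere, so that $\langle g_s,u\rangle=t_s/(2m)$ for odd $u$. Set $b=g_1$ and $g=g_{m/4+1}$.

**Lemma 4.** We have $w/(7m^2)\preceq B\preceq12w$ and
$$\frac{\langle g,B^{-1}b\rangle^2}{\langle g,B^{-1}g\rangle\,\langle b,B^{-1}b\rangle}=\frac34.$$

*Proof:* Both $B$ and $w$ preserve parity, and the inequalities are immediate on even functions. For odd $u$,
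$$2m\langle u,wu\rangle=\sum_s\Big(u_{s,m+1}^2+m\sum_{l\le m}u_{s,l}^2\Big).$$
The upper bound follows from $E_s\le4m\sum_{l\le m}u_{s,l}^2$ and
$$y_s^2\le4\big(u_{s,m+1}^2+u_{s,m}^2+\bar u_{s+1}^2+u_{s+1,m+1}^2\big).$$

For the lower bound, the Cauchy–Schwarz inequality gives $u_{s,l}^2\le E_s$ for $l\le m$. Hence $\sum_sm\sum_{l\le m}u_{s,l}^2\le m^2\mathcal B(u)$. The differences
$$u_{s,m+1}-u_{s+1,m+1}=y_s+u_{s,m}+\bar u_{s+1}$$
have squares summing to at most $6\mathcal B(u)$. Therefore $\sum_su_{s,m+1}^2\le6m^2\mathcal B(u)$, and the lower bound follows.

For the ratio, give $(u_{s,l})$ the Gaussian density proportional to $e^{-\mathcal B(u)/2}$. Then $\langle g_s,B^{-1}g_{s'}\rangle=\operatorname{Cov}(t_s,t_{s'})/(2m)$. Replacing the coordinates $u_{s,m+1}$ by $y_s$ is an invertible linear change of variables. It shows that the tuples $(y_s,u_{s,1},\dots,u_{s,m})$ are independent and identically distributed. So are the increments $t_s-t_{s+1}=y_s+u_{s,m}+\bar u_s$. The covariance is thus proportional to $m+1-\max\{s,s'\}$, which gives the ratio $3/4$. ■

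For $j=(s-1)(m+1)+k$ with $0\le k\le m$, let $\mathcal A_j$ consist of the functions with two properties. They are constant on the union of the stages after $s$, and on the types of stage $s$ with label greater than $k$ they depend only on $\xi$. These spaces increase with $j$, contain the constants, and are closed under products. Every function of $b$ lies in $\mathcal A_0$. Put $C=B-I$.

**Lemma 5.** For $0\le j\le R$, we have $C\mathcal A_j\subset\mathcal A_{j+1}$.

*Proof:* The operator $C$ annihilates even functions, and the odd part of a function in $\mathcal A_j$ lies in $\mathcal A_j$. It therefore suffices to treat odd $u\in\mathcal A_j$. Such a function vanishes after stage $s$ and has $u_{s,k+1}=\dots=u_{s,m+1}$.

Since $\mathcal B$ is a sum of squares of linear forms, $Bu$ is a combination of the functions representing those forms that do not vanish at $u$. There are three kinds.

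- Forms from stages before $s$ involve stage $s$ only through $t_s$, which is represented by a multiple of $g_s$.
- A difference $u_{s,l}-u_{s,l-1}$ can be nonzero only for $l\le k+1$.
- The form $y_s$ can be nonzero only for $k=m$, and it involves stage $s+1$ only through $t_{s+1}$.

In each case the representing function lies in $\mathcal A_{j+1}$. ■

*The random instance.* Keep $m$ and $R$ fixed, and let $N\to\infty$. Write
$$(Cu)(\tau)=\sum_{\tau'}C(\tau,\tau')u(\tau')\nu(\tau'),$$
where the kernel is symmetric. Set $c=2\max|C(\tau,\tau')|$ and $\Delta=\ln^2N$.

Form $G$ by joining each pair of agents independently with probability $\Delta/N$. Independently of $G$, draw types $\tau_i$ independently from $\nu$. Given the types, assign each edge an independent sign $\sigma_{ij}$ with mean $C(\tau_i,\tau_j)/c$. Set
$$Q_{ii}=1,\qquad Q_{ij}=c\,\sigma_{ij}/\Delta\ \text{ on edges},\qquad r_i=-b(\tau_i),$$
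and set the other entries of $Q$ to zero. Let $\mathbf b=(b(\tau_i))_i$ and $\mathbf g=(g(\tau_i))_i$, so that $\hat x=Q^{-1}\mathbf b$ whenever $Q\succ0$.

*Its conditioning.* The matrix Bernstein inequality [23] states that independent centered symmetric $N\times N$ matrices $Y_e$ with $\|Y_e\|\le J$ and $\|\sum_e\mathbb EY_e^2\|\le v$ satisfy
$$\mathbb P\Big[\Big\|\sum_eY_e\Big\|\ge\eta\Big]\le2N\exp\Big(-\frac{\eta^2/2}{v+J\eta/3}\Big).$$
Condition on the types and use one summand for each pair of agents, with $J=2c/\Delta$ and $v=c^2/\Delta$. This shows that $\|Q-\bar Q\|\to0$ in probability, where
$$\bar Q=I+\frac1N\big(C(\tau_i,\tau_j)\big)_{i,j}.$$

The matrix $\bar Q$ is the identity on vectors that sum to zero over each type. On vectors that are constant on each type, it acts as $B$ with $\nu$ replaced in the kernel formula by the empirical distribution, which converges to $\nu$. The matrix $W=\operatorname{diag}(w(\tau_i))$ preserves both subspaces and satisfies $I\preceq W\preceq m^2I$. By Lemma 4, with probability tending to one,
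$$W/(8m^2)\preceq Q\preceq13W.\tag{6}$$
In that case $\kappa^*(Q)\le104m^2\le\kappa$. The same decomposition shows that, in probability,
$$\tfrac1N\big(\mathbf g^TQ^{-1}\mathbf b,\ \mathbf g^TQ^{-1}\mathbf g,\ \mathbf b^TQ^{-1}\mathbf b\big)\to\big(\langle g,B^{-1}b\rangle,\ \langle g,B^{-1}g\rangle,\ \langle b,B^{-1}b\rangle\big).\tag{7}$$

Call agent $i$ *regular* if the edges with an endpoint within distance $R$ of $i$ form a tree. Counting paths and cycles shows that the expected fraction of irregular agents is $O(\Delta^{O(R+1)}/N)$. The same bound holds for the expected fraction of pairs of agents within distance $2R+2$.

By Markov's inequality, we can therefore fix one graph $G$ for each $N$ so that both fractions tend to zero, (6) holds with conditional probability tending to one, and (7) holds in conditional probability. This choice does not depend on the algorithm. From now on we condition on these graphs.

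*What an agent can learn.* Root the tree of a regular agent $i$ at $i$. Let $\mathcal L_j(\tau)$ be the likelihood of the data that $i$ observes in the subtree of $j$, given $\tau_j=\tau$. At depth $R+1$ we have $\mathcal L_j=1$. At smaller depths,
$$\mathcal L_j(\tau)=\mathbf 1[b(\tau)=-r_j]\prod_{j'\text{ child of }j}\frac12\Big(\langle1,\mathcal L_{j'}\rangle+\frac{\sigma_{jj'}}c\,(C\mathcal L_{j'})(\tau)\Big).$$
Lemma 5 and induction give $\mathcal L_i\in\mathcal A_{R+1}$. Since $R+1<(m/4)(m+1)$, this likelihood is constant on stage $m/4+1$. Hence $g(\tau_i)$ has conditional mean zero given everything agent $i$ observes.

Let $\tilde x^T_{\rm cl}$ denote the transpose of the vector obtained by clipping each entry of $\tilde x$ to $[-h,h]$, for a fixed $h>0$. Condition on the algorithm's seed. The variables $g(\tau_i)(\tilde x_{\rm cl})_i$ are bounded by $h$, and they have mean zero for regular $i$. Two of them are independent when the agents are more than $2R+2$ apart. Their average therefore has second moment tending to zero, so
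$$\tilde x_{\rm cl}^T\mathbf g/N\to0\tag{8}$$
in probability, uniformly over algorithms.

*The optimality gap.* Write $\|x\|_Q^2=x^TQx$. Suppose (6) holds and the algorithm halves the gap, that is,
$$\|\tilde x-\hat x\|_Q^2\le\tfrac12\|\hat x\|_Q^2.\tag{9}$$
Since $Q\succeq I/(8m^2)$, we have $\|\hat x\|_Q^2\le8m^2N$ and $\|\tilde x\|^2\le256m^4N$. Consequently
$$\frac{|(\tilde x-\tilde x_{\rm cl})^T\mathbf g|}N\le\frac{\|\tilde x\|^2}{hN}\le\frac{256m^4}h.\tag{10}$$
On the other hand, the Cauchy–Schwarz inequality gives
$$\frac{\|\tilde x-\hat x\|_Q^2}{\|\hat x\|_Q^2}\ge\frac{(\mathbf g^TQ^{-1}\mathbf b-\tilde x^T\mathbf g)^2}{(\mathbf g^TQ^{-1}\mathbf g)(\mathbf b^TQ^{-1}\mathbf b)}.$$
Choose $h$ large in terms of $m$. By (7), (8), (10), and Lemma 4, the right side exceeds $2/3$ outside an event of vanishing probability. This contradicts (9).

Thus the probability that (6) and (9) both hold tends to zero, uniformly over algorithms, while the probability of (6) tends to one. For large $N$, every algorithm therefore has an instance satisfying (6) on which it succeeds with probability at most $1/10$. ■
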